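# Convergence Rates and Dimension Thresholds for Multivariate Functional Halfspace Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate functional halfspace depth weights each time point by the volume of a depth region. We study its estimation, uniformly over all continuous curves, from $N$ curves with $K$ components observed at $T$ roughly equispaced times. For a fixed depth level, and marginal laws that have regular quantiles and are $\beta$-Hölder in time, the minimax rate is $\min(1,K^{3/2}N^{-1/2}+KT^{-\beta})$. The sample depth attains it if $\log T$ is at most a small multiple of $N$. Under the same restriction on $T$, and if halfspace probabilities also satisfy a Lipschitz condition, the exact worst-case rate of the sample depth is $\min(1,K^{5/3}N^{-2/3}+KN^{-1/2}+KT^{-\beta})$. The sample sizes needed for uniform consistency in these two statements are $N\gg K^3$ and $N\gg K^{5/2}$. With fixed weights, $N\gg K$ suffices.

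**Keywords:** statistical depth, functional data, depth regions, minimax rate, growing dimension.

## 1 Introduction

A depth function ranks observations by centrality. For curves with $K$ components, Claeskens et al. (2012) introduced the multivariate functional halfspace depth (MFHD). It integrates the halfspace depth of Tukey (1975) over time, with a weight proportional to the volume of the cross-sectional depth region. Their Theorem 3 asserts strong uniform consistency when the number of curves $N$ and the number of time points $T$ diverge. It keeps $K$ fixed and gives no rate.

Integrated depths have since been studied in detail. Nagy, Gijbels, Omelka and Hlubinka (2016) proved uniform consistency for fully observed curves, and Nagy, Gijbels and Hlubinka (2016) treated discrete observation. Nagy and Ferraty (2019) obtained uniform rates for noisy curves. For a single depth region, Brunel (2019) proved concentration in Hausdorff distance at rate $\sqrt{K/N}$, and Ilienko et al. (2023) proved laws of the iterated logarithm. To our knowledge, the cost of estimating the volume weights has not been determined. It is large, because a volume magnifies a relative error in the radius by a factor $K$.

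We assume throughout that the marginal laws have regular quantiles and are Hölder in time, and that the time points are roughly equispaced. Our bounds for the sample depth also require $\log T\le c_0N$ for a small constant $c_0$. We obtain three results.

1. We find the minimax rate in $N$, $T$ and $K$. The sample depth attains it, and no estimator is uniformly consistent unless $N/K^3\to\infty$.
2. Under a Lipschitz condition on halfspace probabilities, we find the exact worst-case rate of the sample depth. The threshold becomes $K^{5/2}$, and it is caused by a bias in the sample volumes.
3. If the marginal laws are affine images of one another, this bias cancels in the weights. The threshold then lies between $K^2$ and $K^2\log(eK)$.

The upper bound in the first result follows from a sandwich argument like that of Brunel (2019). The main new steps are the matching lower bound and both halves of the second result.

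Several ideas come from elsewhere. The exponent $2/3$ is of the cube-root type of Kim and Pollard (1990); see Mukherjee et al. (2021) for growing dimension. Their curvature assumptions have no counterpart here, since a depth region may have faces and corners. We show instead that few halfspaces are nearly optimal at a *typical* boundary point. Related perturbation arguments for near-maximizers of Gaussian processes appear in Chatterjee et al. (2013) and Ota (2026). Our minimax lower bound hides a direction by matching moments, as in Diakonikolas et al. (2017).

Section 2 gives the definitions and theorems, Section 3 gives examples, and Section 4 lists what remains open. The precise assumptions and the proofs are in the Appendix.

## 2 Definition and properties of the sample depth

### 2.1 Notation

Let $\mathcal Y$ be a process on $U=[0,1]$ with paths in $\mathcal C(U)^K$, and let $P_t$ be the law of $\mathcal Y(t)$. For a unit vector $u$ put $H(u,b)=\{x:\langle u,x\rangle\ge b\}$. The halfspace depth and its regions are
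$$\mathrm{HD}(x;P)=\inf_uP\{H(u,\langle u,x\rangle)\},\qquad D_\alpha(P)=\{x:\mathrm{HD}(x;P)\ge\alpha\}.$$
Suprema over $H$ range over closed halfspaces. The letter $G$ denotes a standard normal vector, and $e_1$ the first coordinate vector.

We fix $\alpha\in(0,1/2)$, $\beta\in(0,1]$ and $L\ge L_0$, where $L_0$ is a sufficiently large number depending only on $\alpha$. Positive constants $c,c_0,C$, and those implicit in $\asymp$, depend only on $(\alpha,\beta,L)$. They never depend on $K$, $N$ or $T$.

### 2.2 Population definition

With $V(t)=\mathrm{vol}\,D_\alpha(P_t)$ and $w=V/\int_UV$, the depth of a Borel curve $X$ is
$$\mathrm{MFHD}(X)=\int_U\mathrm{HD}(X(t);P_t)\,w(t)\,dt .$$
We consider three classes of processes.

- $\mathcal P$ consists of those satisfying (A.1) and (A.2). After an affine standardization, every projection of $P_t$ has an upper $\alpha$-quantile of order one and a density bounded below near it. Halfspace probabilities are $\beta$-Hölder in $t$.
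- $\mathcal P_{\rm Lip}\subset\mathcal P$ adds (A.3): moving a halfspace by $\delta$ sweeps out probability at most $L\delta$.
- $\mathcal P_{\rm aff}\subset\mathcal P$ adds (A.4): the $P_t$ are affine images of one another.

No moment condition is imposed, and there is no condition on the dependence between different times.

### 2.3 Finite sample definition

We observe $N$ independent copies of $\mathcal Y$ at times $0=t_1<\dots<t_T=1$, with largest gap $h$. Let $\tau(t)$ be the observation time nearest to $t$, and let $P_{t_j,N}$ be the empirical law at $t_j$. Put $\hat V(t)=\mathrm{vol}\,D_\alpha(P_{\tau(t),N})$ and $\hat w=\hat V/\int_U\hat V$, with $\hat w=1$ if $\int_U\hat V=0$. The sample depth and its uniform error are
$$\widehat{\mathrm{MFHD}}(X)=\int_U\mathrm{HD}(X(t);P_{\tau(t),N})\,\hat w(t)\,dt,\qquad
\Delta=\sup_{X\in\mathcal C(U)^K}\big|\widehat{\mathrm{MFHD}}(X)-\mathrm{MFHD}(X)\big|.$$

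The statistic in Definition 3 of Claeskens et al. (2012) is $\mathrm{MFHD}_N(X)=\widehat{\mathrm{MFHD}}(X\circ\tau)$. All our upper bounds hold with the supremum over Borel curves, so they also bound $\sup_X|\mathrm{MFHD}_N(X)-\mathrm{MFHD}(X\circ\tau)|$.

**Remark.** One cannot replace $\mathrm{MFHD}(X\circ\tau)$ by $\mathrm{MFHD}(X)$ here, although Theorem 3 of that report is worded in this way. Take a centered Gaussian process with identity covariance at every time, and let $X_n(t)=n|t-\tau(t)|e_1$. Then $\mathrm{MFHD}_N(X_n)=\mathrm{MFHD}_N(0)$, which is near $1/2$ for large $N$, whereas $\mathrm{MFHD}(X_n)\to0$ as $n\to\infty$.

The following corrected qualitative statement is routine, and close to Nagy, Gijbels and Hlubinka (2016). It does not use (A.1)–(A.4).

**Proposition 1.** *Fix a process with continuous paths such that no $P_t$ charges a hyperplane and $\int_UV>0$. Suppose that $\{(t,x):\mathrm{HD}(x;P_t)=\alpha\}$ is Lebesgue null, which fails for at most countably many $\alpha$. Then $\Delta\to0$ almost surely as $N\to\infty$ and $h\to0$.*

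### 2.4 Rates of convergence

Let $K,N\ge1$ and $T\ge2$ be arbitrary, and let the design satisfy $h\le L/T$. The minimax risk over a class $\mathcal Q$ is
$$\mathcal R(\mathcal Q)=\inf_{\hat M}\sup_{\mathcal Y\in\mathcal Q}E\sup_{X\in\mathcal C(U)^K}|\hat M(X)-\mathrm{MFHD}(X)|,$$
where $\hat M$ ranges over all estimators based on the observations.

**Theorem 1.** *We have*
$$\mathcal R(\mathcal P)\asymp\min\Big(1,\ \frac{K^{3/2}}{N^{1/2}}+\frac K{T^\beta}\Big).$$
*If $\log T\le c_0N$, the sample depth attains this rate, and for every $\mathcal Y\in\mathcal P$ and $x\ge1$,*
$$\Pr\Big\{\Delta>CK\Big(\sqrt{\frac{K+x}N}+T^{-\beta}\Big)\Big\}\le e^{-x}+Ce^{-cN}.$$

Take $x=2\log N$ and apply the Borel–Cantelli lemma. This gives strong consistency with growing $K$, provided that $K^2(K+\log N)/N\to0$, $K/T^\beta\to0$ and $\log T\le c_0N$.

For a known weight function, the same proof gives an error of order at most $\sqrt{K/N}+T^{-\beta}$. The extra factor $K$ is therefore due to the volume weights.

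**Theorem 2.** *If $\log T\le c_0N$, then*
$$\sup_{\mathcal Y\in\mathcal P_{\rm Lip}}E\Delta\asymp\min\Big(1,\ \frac{K^{5/3}}{N^{2/3}}+\frac K{N^{1/2}}+\frac K{T^\beta}\Big).$$
*For such designs, the sample depth is thus uniformly consistent over $\mathcal P_{\rm Lip}$ if and only if $N/K^{5/2}\to\infty$ and $T^\beta/K\to\infty$.*

The first term exceeds the second when $N<K^4$, so it is invisible in asymptotics with fixed $K$.

**Theorem 3.** *If $\log T\le c_0N$, then*
$$c\min\Big(1,\frac K{N^{1/2}}+\frac K{T^\beta}\Big)\le\mathcal R(\mathcal P_{\rm aff})\le\sup_{\mathcal Y\in\mathcal P_{\rm aff}}E\Delta\le C\Big(\frac K{N^{1/2}}+\frac{K^2\log(e+N/K)}N+\frac K{T^\beta}\Big).$$
*If also $N\ge K^2\log^2(eK)$, the sample depth is minimax rate optimal over $\mathcal P_{\rm aff}$.*

## 3 Examples

Conditions (A.1) and (A.3) hold for the following laws, with $L$ independent of $K$.

*Log-concave laws, for $\alpha<1/e$.* Work in isotropic coordinates. Every projection has density at most $1$ and exceeds its mean with probability at least $1/e$. Every planar marginal has density at most $Ce^{-c|x|}$ (Lovász and Vempala, 2007). The upper $\alpha$-quantiles therefore lie in $[1/e-\alpha,\alpha^{-1/2}]$.

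A log-concave law on $\mathbb R$ with unit variance and cdf $F$ has density at least $c\min(F,1-F)$ (Bobkov, 1999). This gives (A.1). In the plane spanned by $u$ and $u'$,
$$H(u,b)\triangle H(u',b)\subset\{x:|\langle u,x\rangle-b|\le|u-u'|\,|x|\}.$$
The last set has probability at most $C|u-u'|$, uniformly in $b$. Together with the density bound, this gives (A.3).

*Gaussian scale mixtures $SG$.* Here $S>0$ is independent of $G$, has a fixed law, and satisfies $E(1/S)<\infty$. The projections have a common density that is bounded, continuous and positive, which gives (A.1). Conditioning on $S$ in the preceding argument gives (A.3).

In particular, nondegenerate Gaussian and Student $t$ processes that satisfy (A.2) belong to $\mathcal P_{\rm Lip}\cap\mathcal P_{\rm aff}$ for a suitable $L$.

## 4 Discussion

Volume weights raise the worst-case sample size by a power of $K$, and the power depends on the class of marginal laws. Three questions remain open.

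First, Theorem 2 is sharp for the sample depth, but we have not determined the minimax rate over $\mathcal P_{\rm Lip}$. For arbitrary estimators we only prove the lower bound in Lemma 7, so a bias correction might help. Second, we do not know whether the logarithm in Theorem 3 is needed. Third, the lower bounds concern the full classes, and smaller samples may suffice for Gaussian or log-concave processes alone.

## A Appendix

### A.1 Assumptions

**(A.1)** For each $t$, $P_t$ charges no hyperplane, and there is an affine coordinate system, which may depend on $t$, with the following property. For each unit vector $u$ there is $q(u)\in[2/L,L]$ such that $P_t\{H(u,q(u))\}=\alpha$ and
$$P_t\{x:b\le\langle u,x\rangle\le b'\}\ge(b'-b)/L\qquad\text{whenever } q(u)-1/L\le b\le b'\le q(u)+1/L .$$

**(A.2)** $\sup_H|P_t(H)-P_s(H)|\le L|t-s|^\beta$ for all $s,t\in U$.

**(A.3)** In the coordinates of (A.1), $P_t\{H(u,b)\triangle H(u',b')\}\le L(|u-u'|+|b-b'|)$ for all unit vectors $u,u'$ and all real $b,b'$.

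**(A.4)** Every $P_t$ is the image of $P_0$ under an invertible affine map.

Assumption (A.1) is close to Assumptions 1 and 2 of Brunel (2019).

### A.2 Proofs of Section 2

In Lemmas 1–5, $P$ is a single law satisfying (A.1), written in the corresponding coordinates, and $P_N$ is its empirical law. Put $\kappa=K/N$ and assume $\kappa\le1/2$. Write $D=D_\alpha(P)$ and $\hat D=D_\alpha(P_N)$, with volumes $v$ and $\hat v$. Then
$$D=\{x:\langle u,x\rangle\le q(u)\text{ for all }u\},$$
so $D$ lies between the centered balls of radii $2/L$ and $L$. Let
$$Z=\sup_H|P_N(H)-P(H)|,\qquad\eta_0=1/(4L^2),\qquad\Omega=\{Z\le\eta_0\}.$$

We use the following standard facts (Boucheron et al., 2013).

- Halfspaces have VC dimension $K+1$, so $EZ\le C\sqrt\kappa$.
- By bounded differences, $Z-EZ$ is sub-Gaussian with variance factor $1/(4N)$. Hence $\Pr(\Omega^c)\le e^{-cN}$ when $\kappa\le c$.
- By Sauer's lemma, slabs and symmetric differences of halfspaces pick out at most $\exp\{CK\log(e/\kappa)\}$ subsets of $2N$ points.

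**Lemma 1.** *(i) If $P'$ is a probability measure with $\sup_H|P'(H)-P(H)|\le\eta\le\eta_0$, then*
$$(1-L^2\eta)D\subset D_\alpha(P')\subset(1+L^2\eta)D .$$
*In particular $\hat D\subset\frac54D$ on $\Omega$.*

*(ii) If $x\in(1+s)\partial D$ with $0<s\le1/4$, then $\Pr(x\in\hat D)\le e^{-cNs^2}$.*

*Proof.* (i) We may assume $\eta>0$. If $x\in(1-L^2\eta)D$, then $\langle u,x\rangle\le q(u)-2L\eta$ for all $u$, so $\mathrm{HD}(x;P)\ge\alpha+2\eta$. If $x\notin(1+L^2\eta)D$, then $\langle u,x\rangle>q(u)+2L\eta$ for some $u$, so $\mathrm{HD}(x;P)\le\alpha-2\eta$. The two depth functions differ by at most $\eta$.

(ii) Some $u$ satisfies $\langle u,x\rangle\ge q(u)+s/L$. The halfspace $H(u,\langle u,x\rangle)$ then has mass at most $\alpha-s/L^2$. Apply Hoeffding's inequality to it. ∎

We shall combine (ii) with the elementary bound
$$\int_0^\infty K(1+s)^{K-1}e^{-cNs^2}\,ds\le CKN^{-1/2}e^{CK^2/N}.\tag{1}$$

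Let $D^\circ$ be the polar body, and let $f(x)=\max_{a\in D^\circ}\langle a,x\rangle$ be the gauge of $D$. It is convex and $L$-Lipschitz. Let $\Xi$ have density proportional to $e^{-f}$, independently of the sample. By polar coordinates, $f(\Xi)$ has mean $K$ and is independent of $\theta=\Xi/f(\Xi)$. Moreover, for Borel sets $B$,
$$\mathrm{vol}(B)/v=E_\theta\int_0^\infty1\{s\theta\in B\}\,Ks^{K-1}ds.\tag{2}$$
Write $W(S)=E\sup_{a\in S}\langle a,G\rangle$ for the Gaussian width of a set $S$. The nearly supporting halfspaces at $\theta$ are indexed by
$$S_r(\theta)=\{a\in\partial D^\circ:\langle a,\theta\rangle\ge1-r\}.$$

**Lemma 2.** *For all $r>0$, $E_\theta W(S_r(\theta))\le2L\sqrt{Kr}$.*

*Proof.* For $\sigma>0$ let $\Xi_\sigma=\Xi+\sigma G$, with $G$ independent of $\Xi$. Its density $p(y)$ is proportional to $Ee^{-f(y-\sigma G)}$, so $\log p$ is $L$-Lipschitz. Differentiating the Gaussian kernel gives $E(G\mid\Xi_\sigma)=-\sigma\nabla\log p(\Xi_\sigma)$. By convexity,
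$$E\{f(\Xi_\sigma)-f(\Xi)\}\le\sigma E\langle\nabla f(\Xi_\sigma),G\rangle\le\sigma^2L^2 .$$
On the other hand,
$$f(\Xi_\sigma)\ge(1-r)f(\Xi)+\sigma\sup_{a\in S_r(\theta)}\langle a,G\rangle .$$
Hence $\sigma E_\theta W(S_r(\theta))\le rK+\sigma^2L^2$. Take $\sigma=\sqrt{Kr}/L$. ∎

**Lemma 3.** *Let $S\subset\mathbb R^{K+1}$ have diameter at most $C$, and let halfspaces $H_s$, $s\in S$, satisfy $P(H_s\triangle H_{s'})\le C|s-s'|$. With $\delta_*=W(S)/\sqrt K$,*
$$E\sup_{s\in S}|P_N(H_s)-P(H_s)|\le C\big(N^{-1/2}+\sqrt{\kappa\delta_*}+\kappa^{2/3}\big).$$

*Proof.* Let $\delta_k=C2^{-k}$, where $\delta_0$ exceeds the diameter, and stop at the first $k$ with $\delta_k\le\kappa$. Take maximal $\delta_k$-separated subsets of $S$, of cardinalities $n_k$.

Sudakov's inequality gives $\log n_k\le CK(\delta_*/\delta_k)^2$. It also shows that $e^{CK}$ balls of radius $\delta_*$ cover $S$. Comparing volumes inside each ball yields $\log n_k\le CK\log(3\delta_*/\delta_k)$ when $\delta_k\le\delta_*$. Comparing volumes directly gives $\log n_k\le CK\log(e/\kappa)$ for all $k$.

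Link each point of the $k$th net to a nearest point of the preceding net. By Bernstein's maximal inequality, the expected supremum over the last net is at most
$$CN^{-1/2}+C\sum_k\Big(\sqrt{\frac{\delta_k\log(2n_k)}N}+\frac{\log(2n_k)}N\Big)\le C\big(N^{-1/2}+\sqrt{\kappa\delta_*}+\kappa\log^2(e/\kappa)\big).$$
Here the first entropy bound is used for $\delta_k>\delta_*$ and the second for $\delta_k\le\delta_*$.

Passing from $S$ to the last net costs at most $C\kappa+m$. Here $m=E\sup_BP_N(B)$, with the supremum over symmetric differences $B$ of two halfspaces such that $P(B)\le C\kappa$. Symmetrization, the maximal inequality for finitely many Rademacher sums, and Jensen's inequality give
$$m\le C\kappa+C\sqrt{m\,\kappa\log(e/\kappa)} .$$
Hence $m\le C\kappa\log(e/\kappa)$. Finally, $\kappa\log^2(e/\kappa)\le C\kappa^{2/3}$. ∎

**Lemma 4.** *Assume also (A.3), and put $r_0=N^{-1/2}+\kappa^{2/3}$. There is a random variable $\bar e\in[0,1]$ with $\hat v/v\ge(1-\bar e)^K$ and $E\bar e\le Cr_0$.*

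*Proof.* Let $e(\theta)$ be the supremum of those $\varepsilon\in[0,1]$ for which $(1-\varepsilon)\theta\notin\hat D$, or $0$ if there are none. Put $\bar e=E_\theta e(\theta)$. By (2) and Jensen's inequality, $\hat v/v\ge(1-\bar e)^K$.

For $a\in\partial D^\circ$ put $H_{a,\varepsilon}=\{x:\langle a,x\rangle\ge(1-\varepsilon)\langle a,\theta\rangle\}$, and define
$$Z_r=\sup\{|P_N(H_{a,\varepsilon})-P(H_{a,\varepsilon})|:\ a\in S_r(\theta),\ 0\le\varepsilon\le\min(r,1)\}.$$
Since $1/L\le|a|\le L$ and $|\theta|\le L$, (A.3) allows us to apply Lemma 3 given $\theta$. The index set has width at most $W(S_r(\theta))+\min(r,1)$. Also, $\mathrm{Var}(Z_r\mid\theta)\le1/N$ by the Efron–Stein inequality. Averaging over $\theta$ with Lemma 2 gives
$$EZ_r^2\le C(r_0^2+\kappa\sqrt r).\tag{3}$$

Suppose that $e(\theta)>x>0$. Then $P_N(H_{a,\varepsilon})<\alpha$ for some $\varepsilon>x$ and $a\in\partial D^\circ$. Put $r=\max(\varepsilon,1-\langle a,\theta\rangle)$. Then $x<r\le1+L^2$ and
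$$(1-\varepsilon)\langle a,\theta\rangle\le1-\min(r,1).$$
The support function of $D$ at $u=a/|a|$ equals $1/|a|$, and it lies in $[1/L,q(u)]$. Thus $H_{a,\varepsilon}\supset H(u,q(u)-\min(r,1)/L)$. By (A.1), $P(H_{a,\varepsilon})\ge\alpha+cr$, so $Z_r\ge cr$.

Since $Z_r$ is nondecreasing in $r$, we get $Z_{2^kx}\ge c2^{k-1}x$ for some $k\ge1$. Markov's inequality and (3), summed over $k$, yield
$$\Pr\{e(\theta)>x\}\le C(r_0^2x^{-2}+\kappa x^{-3/2}).$$
Integration over $x>r_0$ gives $E\bar e\le Cr_0+C\kappa r_0^{-1/2}\le Cr_0$. ∎

**Lemma 5.** *Suppose that $r_1=K\{N^{-1/2}+\kappa\log(e/\kappa)\}\le c$. Let $v_*$ be the smallest median of $\hat v$. Then $0<v_*<\infty$, and there is an event $\Omega'$ with*
$$\Pr(\Omega'^c)\le Ce^{-cN},\qquad E\,|\hat v/v_*-1|\,1_{\Omega'}\le Cr_1 .$$

*Proof.* Let $N\xi$ be the larger of the Hamming distances from the sample to the sets of samples $\{\hat v\le v_*\}$ and $\{\hat v\ge v_*\}$. Both sets have probability at least $1/2$. Concentration for product measures gives $\Pr(\xi>x)\le Ce^{-cNx^2}$.

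Write $\hat v(\alpha')$ for the sample volume at level $\alpha'$. Replacing one observation changes any depth by at most $1/N$. Hence, when $\xi<\alpha$,
$$\hat v(\alpha+\xi)\le v_*\le\hat v(\alpha-\xi).\tag{4}$$
(If $\xi\ge\alpha$, the upper volume is infinite and (4) still holds.)

Let $\zeta=\sup_B\{P(B)/2-P_N(B)\}$, taken over open slabs $B$. For a class of sets that picks out at most $\mathsf s$ subsets of $2N$ points,
$$\Pr\Big\{\sup_B\frac{P(B)-P_N(B)}{\sqrt{P(B)}}>x\Big\}\le4\,\mathsf s\,e^{-Nx^2/4}$$
(Anthony and Shawe-Taylor, 1993). As $x\sqrt p\le(p+x^2)/2$, it follows that
$$\Pr\{\zeta>C\kappa\log(e/\kappa)+y\}\le e^{-Ny/2},\qquad y\ge0 .$$

Put $\Omega'=\Omega\cap\{\xi\le\eta_0\}$. Let $\hat q_\pm(u)$ be the largest $b$ with $P_N\{H(u,b)\}\ge\alpha\pm\xi$. On $\Omega'$ both numbers are within $1/L$ of $q(u)$, hence at least $1/L$. The open slab between them has empirical mass at most $2\xi$. By (A.1), its width is at most $2L(2\xi+\zeta)$. The region at level $\alpha\pm\xi$ is the intersection of the sets $\{x:\langle u,x\rangle\le\hat q_\pm(u)\}$, so
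$$\hat v(\alpha-\xi)\le\{1+2L^2(2\xi+\zeta)\}^K\,\hat v(\alpha+\xi).$$
Both volumes are positive and finite. By (4), $|\log(\hat v/v_*)|\le CK(\xi+\zeta)$ on $\Omega'$. The two tail bounds give $E\{e^{CK(\xi+\zeta)}-1\}\le Cr_1$. ∎

We turn to the lower bounds. Let $s(t)$ equal $0$ on $[0,1/3]$, equal $1$ on $[2/3,1]$, and be linear in between.

**Lemma 6.** *Let a class $\mathcal Q$ contain a null process whose marginals all equal one absolutely continuous law $P^0$, symmetric about $0$. Let it also contain alternatives with $P_t=P^0$ for $t\le1/3$ and*
$$\textstyle\int_UV\le(1-\gamma)\,\mathrm{vol}\,D_\alpha(P^0),\qquad\gamma>0 .$$
*If the law of the observations under the null is within total variation distance $1/2$ of a mixture of their laws under the alternatives, then $\mathcal R(\mathcal Q)\ge\gamma/96$.*

*Proof.* Take $X(t)=n\max(t-1/3,0)\,e_1$. Under the null, $\mathrm{MFHD}(X)\to1/6$ as $n\to\infty$. Fix $n$ so that this depth is at most $(1+\gamma/2)/6$. Under each alternative, $w\ge1+\gamma$ on $[0,1/3]$, so $\mathrm{MFHD}(X)\ge(1+\gamma)/6$.

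Thresholding $\hat M(X)$ at the midpoint gives a test. One of its two error probabilities is at least $1/4$, and an error implies a loss of at least $\gamma/24$. ∎

**Lemma 7.** $\mathcal R(\mathcal P_{\rm Lip}\cap\mathcal P_{\rm aff})\ge c\min(1,KN^{-1/2}+KT^{-\beta})$.

*Proof.* With $\zeta_0,\zeta_1,G$ independent and standard normal, let
$$\mathcal Y(t)=\exp\{\sqrt{1-s(t)^2}\,\zeta_0+s(t)\zeta_1-\mu(t)\}\,G .$$
The null is $\mu=0$. The two alternatives are
$$\mu(t)=s(t)N^{-1/2}\qquad\text{and}\qquad\mu(t)=\mathrm{dist}(t,[0,1/3]\cup\{t_1,\dots,t_T\})^\beta .$$
The total variation distance between $P_t$ and $P_{t'}$ is at most $|\mu(t)-\mu(t')|$. By Section 3, all three processes belong to the class.

The first alternative shifts $\zeta_1$ by $N^{-1/2}$. Its observations are therefore within total variation distance $2\Phi(1/2)-1<1/2$ of the null, where $\Phi$ is the normal cdf. The second alternative leaves the observations unchanged.

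In both cases $V(t)=e^{-K\mu(t)}V(0)$. On a set of measure at least $1/3$, we have $\mu\ge N^{-1/2}$ in the first case and $\mu\ge(9T)^{-\beta}$ in the second. Apply Lemma 6 to each. ∎

For $\sigma\ge0$ let $P^\sigma$ be the law of $SG$, where $S=e^{\sigma\zeta}/q_\sigma$ and $\zeta$ is an independent standard normal variable. The constant $q_\sigma$ is chosen so that $D_\alpha(P^\sigma)$ is the unit ball. It is smooth in $\sigma$ and does not depend on $K$.

**Lemma 8.** *For every $A>0$ there is $\sigma$, depending only on $(A,\alpha)$, with the following property. Put $\delta=(K/N)^{1/3}$, and let $L$ be large enough that $P=P^\sigma$ satisfies (A.1). There are $\delta_0,M>0$, depending only on $(A,\alpha,L)$, such that*
$$E(\hat v\,1_\Omega)/v\le e^{-AK\delta^2/2}\qquad\text{whenever }\delta\le\delta_0\text{ and }K\delta\ge M .$$

*Proof.* Constants in this proof may depend on $A$. Write the observations as $S_i(g_i,G_i')$, with $G'_i\in\mathbb R^{K-1}$. Put
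$$\rho_0=e^{-A\delta^2},\qquad b_i=(\rho_0/S_i-g_i)/\delta,\qquad I=\{i:|b_i|\le1\},\qquad n=|I|.$$
Let $\bar G$ be the mean of the $G'_i$ with $i\in I$, and put $\omega=-\bar G/|\bar G|$. If $n=0$, let $\omega$ be any fixed unit vector. The halfspace
$$H=\{(x_1,x'):x_1+\delta\langle\omega,x'\rangle\ge\rho_0\}$$
contains $\rho e_1$ for all $\rho\ge\rho_0$. It contains observation $i$ exactly when $\langle\omega,G_i'\rangle\ge b_i$.

A Gaussian mean is independent of its residuals. So, jointly in law,
$$\langle\omega,G'_i\rangle=\xi_i-1\{i\in I\}(|\bar G|+\bar\xi).$$
Here the $\xi_i$ are i.i.d. standard normal and independent of $\bar G$ and the $b_i$, and $\bar\xi$ is their mean over $I$.

We have $\Pr(|b_i|\le1)\le0.8\delta$ and $N\delta\ge K$. Hence $n\le N\delta$, except with probability $e^{-cK}$. Given $n\ge1$, the variable $\sqrt n(|\bar G|+\bar\xi)$ is the sum of a $\chi_{K-1}$ variable and a standard normal one. It is at least $\sqrt K/2$, except with probability $Ce^{-cK}$. Outside these exceptional events, $|\bar G|+\bar\xi\ge\delta/2$ if $n\geq1$, and so
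$$NP_N(H)\le\sum_{i=1}^N1\{\xi_i\ge b_i+\tfrac\delta21\{|b_i|\le1\}\}.\tag{5}$$

The right side is binomial, and we now bound its success probability. Choose $z$ with $1-\Phi(z)=\alpha/2$. Since $\alpha=E\{1-\Phi(1/S)\}$, we have $\Pr(1/S\le z)\ge\alpha$ for every $\sigma$. Consequently
$$\Pr(|b_i|\le1,\ b_i\le\xi_i<b_i+\delta/2)\ge c_1\delta^2,$$
where $c_1>0$ depends only on $\alpha$. The density of $\log S$ is at most $1/\sigma$, so
$$\Pr(\xi_i\ge b_i)=\Pr\big(S_ig_i\ge\rho_0/\sqrt{1+\delta^2}\big)\le\alpha+(A+1)\delta^2/\sigma .$$
Take $\sigma=2(A+1)/c_1$. The success probability in (5) is then at most $\alpha-c_1\delta^2/2$.

Since $N\delta^4=K\delta$, Hoeffding's inequality and rotation invariance give
$$\Pr(x\in\hat D)\le\pi:=Ce^{-cK\delta}\qquad\text{for }|x|\ge\rho_0 .$$
For $|x|=1+s$ with $0<s\le1/4$, Lemma 1(ii) also gives $\Pr(x\in\hat D)\le\sqrt\pi\,e^{-cNs^2/2}$.

Integrate over the regions $|x|\le\rho_0$, $\rho_0<|x|\le1$ and $1<|x|\le5/4$. Take $M\ge1$, so that $KN^{-1/2}\le K\delta^2$, and note that $K^2/N=K\delta^3$. By (1),
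$$E(\hat v1_\Omega)/v\le e^{-AK\delta^2}+CK\delta^2e^{-cK\delta+CK\delta^3}.$$
For small $\delta_0$ and large $M$, this is at most $e^{-AK\delta^2}(1+AK\delta^2/2)\le e^{-AK\delta^2/2}$. ∎

#### A common bound

Put $\eta(t)=\sup_H|P_{\tau(t),N}(H)-P_t(H)|$. Normalizing a nonnegative function at most doubles its $L^1$ distance to a probability density. So for every $\lambda>0$,
$$\Delta\le\int_U\eta\,w+\int_U|\hat w-w|\le\int_U\eta\,w+\frac{2\int_U|\hat V/\lambda-V|}{\int_UV}.\tag{6}$$
This also holds with the supremum over Borel curves.

Let $\mathcal Y\in\mathcal P$ and $Kh^\beta\le c$. By (A.2) and Lemma 1(i), $|V(\tau(t))/V(t)-1|\le CKh^\beta$. Use a subscript $j$ for quantities computed at $t_j$. Then (6) gives
$$\Delta\le CKh^\beta+\sum_jp_j\Big(Z_j+4\Big|\frac{\hat v_j}{\lambda v_j}-1\Big|\Big),\qquad p_j=\int_{\{\tau=t_j\}}w .\tag{7}$$
The $p_j$ are deterministic and sum to one.

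We apply (7) on $\bigcap_j\Omega_j$ or on $\bigcap_j\Omega_j'$. The complement has probability at most $CTe^{-cN}$, which is at most $Ce^{-cN/2}$ if $\log T\le c_0N$. Since $\Delta\le1$, in proving an upper bound we may assume that the claimed rate is below a small constant.

#### Proof of Proposition 1

Almost surely, the empirical law of the curves converges weakly in $\mathcal C(U)^K$. On this event, if $s_N\to t$, both $P_{s_N}$ and the empirical law at time $s_N$ converge weakly to $P_t$. As $P_t$ charges no hyperplane, the convergence is uniform over halfspaces (Ranga Rao, 1962). By compactness of $U$, $\bar\eta=\sup_t\eta(t)\to0$.

The sample region at $\tau(t)$ lies between $D_{\alpha+\bar\eta}(P_t)$ and $D_{\alpha-\bar\eta}(P_t)$. By tightness, all regions $D_{\alpha/2}(P_t)$ lie in one ball. Dominated convergence and the assumption on the level set give $\int_U|\hat V-V|\to0$. Apply (6). ∎

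#### Proof of Theorem 1

*Upper bounds.* On $\Omega_j$, Lemma 1(i) gives $|\hat v_j/v_j-1|\le e^{CKZ_j}-1$. Let $p\ge1$ satisfy $K\sqrt{(K+p)/N}\le c$. The sub-Gaussian bound on $Z_j$ yields
$$\|e^{CKZ_j}-1\|_p\le\|CKZ_j\|_{2p}\,\|e^{CKZ_j}\|_{2p}\le CK\sqrt{(K+p)/N}.$$
Use (7) with $\lambda=1$ and Minkowski's inequality. Markov's inequality with $p=x$ gives the tail bound. With $p=1$ we obtain, for every design,
$$E\Delta\le C(K\sqrt\kappa+Kh^\beta+Te^{-cN}).$$
For arbitrary $T$, put $n=\lceil N^{1/\beta}\rceil$ and keep only the observation times nearest to $0,1/n,\dots,1$. At most $n+1$ times remain, with gaps at most $h+1/n$. The sample depth on this smaller design attains the asserted minimax rate.

*Lower bound.* By Lemma 7, it remains to prove $\mathcal R(\mathcal P)\ge c\min(1,K\sqrt\kappa)$ for $K\ge8$. Put $m=\lfloor K/4\rfloor$ and write $x=(y,z)\in\mathbb R^{K-m}\times\mathbb R^m$. We hide a direction in the second block and show that it shrinks the first block of the depth region.

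*Step 1: the processes.* Let
$$\psi(x)=\tfrac12(\sin2x-2e^{-3/2}\sin x).$$
This function is odd, bounded by $1$, and orthogonal to $x$ under the standard normal law. Its Hermite coefficients of orders $0,1,2$ therefore vanish.

Let $\xi_0$ and $\xi_1$ be independent vectors in $\mathbb R^K$, with $\xi_0$ standard normal. Under the null, $\xi_1$ is standard normal too. Under the alternative indexed by a unit vector $\nu\in\{0\}\times\mathbb R^m$, it has density $1+\varepsilon\psi(\langle\nu,\cdot\rangle)$ with respect to the standard normal law. Here
$$\varepsilon=\min\{\varepsilon_0,\sqrt{m/(4N)}\},$$
where $\varepsilon_0$ is small and depends only on $\alpha$. Put $\xi(t)=\sqrt{1-s(t)^2}\,\xi_0+s(t)\xi_1$.

For large $R$, let $\Lambda=\mathrm{diag}(RI_{K-m},R^2I_m)$ and
$$\Gamma=\Big(\frac{G_y}{\max(|g_y|,1/R)},\ \frac{G_z}{\max(|g_z|,1/R)}\Big).$$
The vectors $G_y,G_z$ and scalars $g_y,g_z$ are standard normal and independent of everything else. With probability $1-\alpha$, the curve $\mathcal Y$ is the constant $\Gamma$. Otherwise it is $\Lambda\xi(\cdot)$.

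*Step 2: the quantiles.* Let $\Psi$ be the standard Cauchy survival function, and put $n(u)=|u_y|+|u_z|$. The law of $\langle u,\Gamma\rangle$ is within total variation distance $2/R$ of the Cauchy law with scale $n(u)$.

Define $g(\rho)=E[\psi(\zeta)1\{\zeta'\ge0\}]$, for jointly standard normal $\zeta,\zeta'$ with correlation $\rho$. This function is odd and continuous. It is not identically zero, because all odd Hermite coefficients of $1_{[0,\infty)}$ are nonzero.

Put $\omega=\Lambda u/|\Lambda u|$. Since $|\Lambda u|\ge R$,
$$P_t\{H(u,b)\}=(1-\alpha)\Psi\Big(\frac b{n(u)}\Big)+\alpha\Big\{\frac12+\varepsilon g(s(t)\langle\omega,\nu\rangle)\Big\}+O\Big(\frac{1+|b|}R\Big).$$
Define $r$ near $0$ by $\Psi(r(x))=\alpha(1/2-x)/(1-\alpha)$. It is smooth, with $r(0)>0$ and $r'(0)>0$. As $R\to\infty$, uniformly in $t,u,\nu$, the upper $\alpha$-quantiles satisfy
$$q_t(u)=n(u)\,r\big(\varepsilon g(s(t)\langle\omega,\nu\rangle)\big)+o(1).\tag{8}$$
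The same formula with $\varepsilon=0$ holds under the null.

*Step 3: membership of $\mathcal P$.* By (8), the quantiles lie in $[r(0)/2,3r(0)]$ for large $R$. With probability bounded below, $\mathcal Y=\Gamma$ and $|g_y|,|g_z|\in[1,2]$. Every projection is then conditionally centered normal, with variance in $[1/4,1]$. This gives (A.1), with a constant depending only on $\alpha$.

The vector $\xi(t)$ has density $1+\varepsilon\psi_{s(t)}(\langle\nu,\cdot\rangle)$ with respect to the standard normal law. Here $\psi_s$ is obtained from $\psi$ by replacing $\sin kx$ with $e^{-k^2(1-s^2)/2}\sin ksx$. Since $|\partial_s\psi_s(x)|\le C(1+|x|)$, (A.2) holds.

*Step 4: the volumes.* Under the null, (8) shows that the depth region tends to $\{|y|\le r(0),\,|z|\le r(0)\}$. Under an alternative, put
$$d_t=\max_{|\rho|\le s(t)}g(\rho)=-\min_{|\rho|\le s(t)}g(\rho).$$
The directions with $u_y=0$ show that $|z|\le r(\varepsilon d_t)+o(1)$ on $D_\alpha(P_t)$.

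As $m\ge2$, there is a unit vector $\omega_0\in\mathbb R^m$ with $g(s(t)\langle(0,\omega_0),\nu\rangle)=-d_t$. Take $u$ proportional to $(u_y,R^{-1/2}\omega_0)$, where $u_y$ is any unit vector. Then $u\to(u_y,0)$, whereas $\omega\to(0,\omega_0)$. By (8), $|y|\le r(-\varepsilon d_t)+o(1)$ on $D_\alpha(P_t)$.

For small $\varepsilon_0$, the derivative of $\log r$ varies by at most a factor $2$ on $[-\varepsilon_0,\varepsilon_0]$. Since $m\le K/4$, we get, uniformly in $t$ and $\nu$,
$$\frac{V(t)}{V(0)}\le\frac{r(-\varepsilon d_t)^{K-m}\,r(\varepsilon d_t)^m}{r(0)^K}+o(1)\le e^{-cK\varepsilon d_t}+o(1).$$
On $[2/3,1]$, $d_t$ is a positive absolute constant. For $R$ large enough, the volume condition of Lemma 6 thus holds with $\gamma=c\min(1,K\varepsilon)$.

*Step 5: indistinguishability.* Only the law of $\xi_1$ differs between the hypotheses. Draw $\nu$ uniformly from its sphere, and let $\nu'$ be an independent copy. The Hermite expansion of $\psi$ gives
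$$|E\{\psi(\langle\nu,G\rangle)\psi(\langle\nu',G\rangle)\mid\nu,\nu'\}|\le\langle\nu,\nu'\rangle^2 .$$
The even moments of $\langle\nu,\nu'\rangle$ are at most those of a centered normal variable with variance $1/m$. Hence the $\chi^2$ divergence of the mixture from the null satisfies
$$1+\chi^2\le E\,e^{N\varepsilon^2\langle\nu,\nu'\rangle^2}\le(1-2N\varepsilon^2/m)^{-1/2}\le\sqrt2 .$$
The total variation distance is below $1/2$, and Lemma 6 completes the proof. ∎

#### Proof of Theorem 2

*Upper bound.* We have $|\hat v/v-1|\le K\bar e+\mathrm{vol}(\hat D\setminus D)/v$. By Lemmas 1 and 4, together with (1) and (2),
$$E\,|\hat v/v-1|\,1_\Omega\le CK(N^{-1/2}+\kappa^{2/3})$$
whenever the right side is at most a small constant. Insert this in (7) with $\lambda=1$.

*Lower bound.* Put $\delta=\kappa^{1/3}$. By Lemma 7, it remains to show that $\sup E\Delta\ge c\min(1,K\delta^2)$.

Apply Lemma 4 to the Gaussian law $P^0$. It gives $E\bar e\le C_0\delta^2$ when $K\delta\ge1$ and $\kappa\le1/2$, where $C_0$ depends only on $\alpha$. Take $A=8C_0$, and let $\sigma,\delta_0,M$ be as in Lemma 8. We may assume $M\ge1$, and we may decrease $\delta_0$.

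Three cases are simple.

- If $K\delta<M$, then $K\delta^2\le\sqrt M\,KN^{-1/2}$, and Lemma 7 suffices.
- If $T\le12L$, Lemma 7 gives a constant lower bound.
- If $\delta>\delta_0$, take $\mathcal Y(t)\equiv G$, and let $\bar G$ be the sample mean. Use the halfspace through $0$ with normal $-\bar G$. Independence of the mean and the residuals gives $E\,\mathrm{HD}(0;P_N)\le E\{1-\Phi(|\bar G|)\}\le1/2-c$. Hence $E\Delta\ge c$.

In the remaining case, let
$$\mathcal Y(t)=e^{\sigma s(t)\zeta}\,G/q_{\sigma s(t)} .$$
By Section 3 and compactness of $[0,\sigma]$, its marginals satisfy (A.1) and (A.3) with a constant depending only on $\alpha$. For $\sigma'\in[0,\sigma]$ we have
$$P^{\sigma'}\{H(u,b)\}=E\{1-\Phi(b\,q_{\sigma'}e^{-\sigma'\zeta})\}.$$
Its derivative in $\sigma'$ is bounded uniformly in $b$, because $x\Phi'(x)$ is bounded. So (A.2) holds, and $\mathcal Y\in\mathcal P_{\rm Lip}$ when $L_0$ is large enough.

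All population regions are the unit ball, so $w=1$. Since $h\le1/12$, the function $\hat V$ is constant on each of $J_0=[0,1/4]$ and $J_1=[3/4,1]$. Its values $\hat v_0$ and $\hat v_1$ are sample volumes for $P^0$ and $P^\sigma$. The sample depth $d$ of the origin is the same at all times, because each curve moves along a ray.

Use the curves $n\,\mathrm{dist}(t,J_i)e_1$ and let $n\to\infty$. When $\int_U\hat V>0$, this gives
$$\Big|\frac{d\,\hat v_i}{4\int_U\hat V}-\frac18\Big|\le\Delta,\qquad i=0,1 .$$
Therefore $\hat v_1\ge(1-16\Delta)\hat v_0$. This inequality is trivial when $\int_U\hat V=0$.

Put $p=\min\{1,1/(AK\delta^2)\}$ and $\varphi(x)=\min(x,1)^p$. Since $\varphi(ax)\ge a\varphi(x)$ for $a\in[0,1]$,
$$16\Delta\ge\varphi(\hat v_0/v)-\varphi(\hat v_1/v).$$
For small $\delta_0$ we have $Kp\ge1$, so Lemma 4 gives $E\varphi(\hat v_0/v)\ge1-C_0pK\delta^2$. Lemma 8 and Jensen's inequality give
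$$E\varphi(\hat v_1/v)\le e^{-pAK\delta^2/2}+e^{-cN}\le1-2C_0pK\delta^2+e^{-cN}.$$
Thus $16E\Delta\ge\min(C_0K\delta^2,1/8)-e^{-cN}$. As $N\ge\delta^{-3}$, the last term is at most half of the first when $\delta_0$ is small enough. ∎

#### Proof of Theorem 3

The lower bound is Lemma 7. For the upper bound, affine equivariance of the depth regions and (A.4) show that the law of $\hat v_j/v_j$ does not depend on $j$. Let $\lambda$ be its smallest median, and apply Lemma 5 in (7).

Finally, if $N\ge K^2\log^2(eK)$, then $K\log(e+N/K)\le C\sqrt N$. The middle term of the upper bound is then absorbed by the first. ∎
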